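# A Lower Bound for the Gauss–Newton Method at Weak Sharp Minima, Valid for All Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gauss–Newton method for minimizing $f=h\circ F$ converges quadratically near a strongly unique minimum of $f$ (Womersley). It also does so when $h$ has a set $C$ of weak sharp minima and the inclusion $F(x)\in C$ is regular (Burke and Ferris). Both hypotheses imply that $f$ has local weak sharp minima. We determine what this common consequence yields by itself.

We construct a $3\times3$ polynomial matrix inequality in two variables. Its solution set is the unit disc, it has a global Lipschitz error bound, and its linearization is strictly solvable at every infeasible point. From every infeasible start, for all solutions of the linearized inequalities and all step sizes, the residual after $k$ steps is at least of order $1/k$. With nonnegative step sizes the iterates never converge to a solution.

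Backtracking with a fixed subproblem radius attains the order $1/k$ near any set of weak sharp minima, given compact level sets and a locally Lipschitz Jacobian. For a class of shrinking radii we find the exact local rate and a necessary and sufficient condition for guaranteed convergence of the iterates.

## 1 Introduction

In 1972, Robinson [14] extended Newton's method from equations to inclusions
$$F(x)\in C, \tag{1}$$
where $F\colon\mathbb R^n\to\mathbb R^m$ is smooth and $C$ is a closed convex cone. His step is a least–norm solution of
$$F(x)+F'(x)d\in C. \tag{2}$$
Burke and Ferris [4] studied this iteration as a Gauss–Newton method for the problem
$$\min_x\ f(x):=h(F(x)), \tag{$\mathcal P$}$$
where $h$ is finite and convex and $C=\arg\min h$. They proved local quadratic convergence, with or without a backtracking line–search, when $C$ is a set of weak sharp minima for $h$ and (1) is regular at a solution. For unit steps, Li and Wang [9] removed the sharpness assumption, and Li and Ng [8] weakened regularity to quasi–regularity. The latter requires (2) to have a solution whose norm is of the order of the residual.

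Womersley [16] had obtained a quadratic rate under a different hypothesis, namely that $f$ has a strongly unique minimum. Burke and Ferris compare the two results by showing that their assumptions give $f$ local weak sharp minima [4, Proposition 3.4]. This suggests a single theorem containing both, in which only weak sharpness of $f$ is assumed.

Results on regularized methods point the same way. The Levenberg–Marquardt and prox–linear methods converge quadratically under hypotheses of this kind [17, 6]. Pauwels [12] proved that bounded iterates of a proximal Gauss–Newton method converge for all semialgebraic data with $F$ of class $C^2$.

In this paper we show that no such theorem holds for the Gauss–Newton method, whatever line–search is used. In our example $F$ is polynomial, $C$ is the cone of negative semidefinite $3\times3$ matrices, and both $h$ and $f$ have weak sharp minima. At every infeasible point, (2) is strictly solvable by a step that stays bounded near the solution set. However, every solution of (2) has a large counterclockwise component. As a result, every sequence that starts at an infeasible point and moves along solutions of (2) satisfies
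$$|x^k|^2-1\ \ge\ \Big(\frac1{|x^0|^2-1}+13k\Big)^{-1}.$$
If the step sizes are nonnegative and the residual tends to zero, the sequence clusters at every point of the unit circle.

The closest earlier examples are of a different kind. Powell [13] showed that Newton's method with a line–search can converge to a nonstationary point. Mascarenhas [11] used Whitney's extension theorem to build a least squares problem around one divergent Gauss–Newton sequence, whose cluster points are nonstationary. Spiraling descent curves are familiar for smooth nonanalytic functions [1]. The idea of defeating a whole class of methods through their linearized constraints is that of Wächter and Biegler [15], whose interior point iterates stall away from the feasible set. We know of no earlier example with polynomial data and an error bound in which the failure occurs for all infeasible starts and all step–size rules.

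The algorithm is stated in Section 2. Section 3 gives the example, and shows that its mechanism cannot occur for polynomial equations and scalar inequalities. The lower bound is proved in Section 4. Section 5 extends it to subproblems with a finite radius and supplies matching upper bounds.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an arbitrary fixed norm on $\mathbb R^n$, and $\mathbb B$ for the closed Euclidean unit disc. The space $\mathbb S^3$ of symmetric $3\times3$ matrices carries the spectral norm and the semidefinite order $\preceq$. The distance from $x$ to $U$ is $\operatorname{dist}(x\mid U)$. The relation $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants for large $k$. Results of [4] are numbered as in the technical report.

## 2 The Basic Algorithm

For $\Delta\in(0,+\infty]$, the Gauss–Newton directions at $x$ form the set
$$D_\Delta(x):=\arg\min\{h(F(x)+F'(x)d)\mid \|d\|\le\Delta\}.$$
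When (2) is solvable, $D_\infty(x)$ is its solution set. The radius is fixed in [4]. We also allow it to depend on the gap $e_k:=f(x^k)-f_{min}$.

**Definition 2.1** *A* radius rule *is a bounded nondecreasing function $\rho\colon(0,\infty)\to(0,\infty)$ such that $\rho(v)/\sqrt v$ is nonincreasing and tends to $+\infty$ as $v\downarrow0$.*

**Algorithm GN:** Fix a radius rule $\rho$, numbers $\eta\ge1$ and $c,\gamma\in(0,1)$, and a point $x^0$. While $e_k>0$, do the following.

(1) With $\Delta_k:=\rho(e_k)$, select $d^k\in D_{\Delta_k}(x^k)$ such that $\|d^k\|\le\eta\operatorname{dist}(0\mid D_{\Delta_k}(x^k))$. Stop if $d^k=0$.

(2) With $\delta_k:=f(x^k)-h(F(x^k)+F'(x^k)d^k)$, let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ for which
$$f(x^k+td^k)\le f(x^k)-ct\delta_k. \tag{3}$$

(3) Put $x^{k+1}:=x^k+t_kd^k$.

For constant $\rho$ this is Algorithm 2 of [4], which also permits $\Delta_k\equiv+\infty$. Our lower bounds use neither the norm condition in Step 1 nor the rule in Step 2.

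**Definition 2.2** *A nonempty set $C=\arg\min h$ is a set of* weak sharp minima *for $h$, with modulus $\alpha>0$, if $h(y)\ge h_{min}+\alpha\operatorname{dist}(y\mid C)$ for all $y$.*

The same term is used for $f$. When $C$ has interior points, the regularity condition of [4] at $x$ says that
$$F(x)+F'(x)d\in\operatorname{int}C\quad\text{for some }d. \tag{4}$$
The convergence theorems of [4] require (4) at a solution of (1).

## 3 A Matrix Inequality

Let $C:=\{Y\in\mathbb S^3\mid Y\preceq0\}$. Let $h$ be any finite convex function with $h_{min}=0$ for which $C$ is a set of weak sharp minima, with modulus $\alpha$. One choice is
$$h(Y)=\operatorname{dist}(Y\mid C)=\max\{0,\lambda_{max}(Y)\}.$$
For $x\in\mathbb R^2$, put $u=u(x):=|x|^2-1$ and define
$$F(x):=u\,E^TPE,\qquad
E:=\begin{pmatrix}1&0&0\\0&u^2x_1&u^2x_2\\0&-u^2x_2&u^2x_1\end{pmatrix},\qquad
P:=\begin{pmatrix}21&15&2\\15&25&0\\2&0&1\end{pmatrix}. \tag{5}$$
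We call this instance of $\mathcal P$ *the example*.

The matrix $P$ is positive definite, because
$$w^TPw=8w_1^2+(3w_1+5w_2)^2+(2w_1+w_3)^2.$$
The leading entry of $F(x)$ is $21u$. Hence $F^{-1}(C)=\mathbb B$, and
$$f(x)\ge21\alpha u\ge42\alpha(|x|-1)\qquad\text{for }x\notin\mathbb B. \tag{6}$$
Thus $\mathbb B$ is a set of weak sharp minima for $f$, and $f$ has compact level sets.

Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. For $x\notin\mathbb B$, put $\epsilon:=u/|x|^2\in(0,1)$. Every $d\in\mathbb R^2$ can be written uniquely as
$$d=-\epsilon s\,x+\omega Jx. \tag{7}$$
We call $(s,\omega)$ the *coordinates* of $d$ at $x$. In the direction $d$, the derivative of $\log u$ is $-2s$, and that of the polar angle $\theta$ is $\omega$.

**Lemma 3.1** *Let $x\notin\mathbb B$, let $d$ have coordinates $(s,\omega)$, and put $\beta:=(5+\epsilon)s$. Then*
$$F(x)+F'(x)d=u\,E^T(P-Q)E, \tag{8}$$
*where*
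$$Q=\begin{pmatrix}42s&15(s+\beta)+2\omega&2(s+\beta)-15\omega\\ 15(s+\beta)+2\omega&50\beta&-24\omega\\ 2(s+\beta)-15\omega&-24\omega&2\beta\end{pmatrix}.$$
*The leading entry of $P-Q$ is $21(1-2s)$. For $\bar w:=(5,-2,-5)^T$,*
$$\bar w^T(P-Q)\bar w=10\,[\,25+(10+15\epsilon)s-23\omega\,]. \tag{9}$$

**Proof** The lower block of $E$ is $u^2X(x)$, where $X(x):=x_1I-x_2J$ is linear in $x$ and $X(Jx)=-JX(x)$. Since $u'(x)d=-2su$,
$$E'(x)d=-\operatorname{diag}\big(0,\ (4+\epsilon)sI+\omega J\big)E.$$
The product rule gives $F'(x)d=-uE^T(A^TP+PA)E$ with $A=\operatorname{diag}(s,\ \beta I+\omega J)$. Multiplying out shows that $A^TP+PA=Q$. Finally, $\bar w^TP\bar w=250$ and $\bar w^TQ\bar w=650s-150\beta+230\omega$. □

The next result says that the linearized inclusion can always be solved, but only by turning counterclockwise.

**Proposition 3.2** *There is an $s_*\ge1$ such that the following hold at every $x\notin\mathbb B$.*

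*(i) The direction $d_*(x)$ with coordinates $(s_*,(1+\epsilon)s_*)$ satisfies (4), and $|d_*(x)|\le3s_*|x|$.*

*(ii) The coordinates of every solution of (2) satisfy*
$$s\ge\tfrac12,\qquad 23\omega\ge25+(10+15\epsilon)s. \tag{10}$$

**Proof** The matrix $E$ is nonsingular and $u>0$. By (8), the inclusion (2) is equivalent to $P-Q\preceq0$. Part (ii) now follows from the last two assertions of Lemma 3.1.

For the direction in (i), we have $Q=s_*[(1-\epsilon)Q_0+\epsilon Q_1]$, where
$$Q_0=\begin{pmatrix}42&92&-3\\92&250&-24\\-3&-24&10\end{pmatrix},\qquad
Q_1=\begin{pmatrix}42&109&-16\\109&300&-48\\-16&-48&12\end{pmatrix}.$$
The leading principal minors of $Q_0$ are $42,\ 2036,\ 7166$. Those of $Q_1$ are $42,\ 719,\ 2484$. Both matrices are therefore positive definite. Choose $s_*\ge1$ with $s_*Q_0\succ P$ and $s_*Q_1\succ P$. Then $P-Q\prec0$. The bound on $|d_*(x)|$ follows from (7). □

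**Remarks:**

1. On the unit circle, $F(x)=0$ and $F'(x)d=\operatorname{diag}(42\langle x,d\rangle,0,0)$. So (4) fails there, although it holds at every infeasible point.

2. By (10), $\omega\ge30/23$. Every solution of (2) thus has $|d|>1$, however close $x$ is to $\mathbb B$. Also $|x+d|\ge\frac{30}{23}|x|$, so unit steps diverge from every infeasible point.

3. If only $F'(x)d\preceq0$ is assumed, then $Q\succeq0$, which gives $s\ge0$ and $23\omega\ge10s$. Hence $\theta+\frac5{23}\log u$ is nondecreasing along every $C^1$ path outside $\mathbb B$ on which $F$ is nonincreasing in the semidefinite order. Every such path that approaches $\mathbb B$ has infinite length. Łojasiewicz's finite length property for gradient curves of a polynomial (see [1]) therefore has no analogue for descent in this order.

We close this section by explaining the choice of $C$. For polynomial equations and scalar inequalities, solvability of (2) by bounded steps forces some of the steps to be short. The behavior in Remark 2 is then impossible. This result is not used later.

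**Proposition 3.3** *Let $F\colon\mathbb R^n\to\mathbb R^m$ be any polynomial map and $C$ any polyhedron such that $S:=F^{-1}(C)$ is nonempty and compact. Suppose that, for some $\Delta<\infty$, (2) has a solution with $\|d\|\le\Delta$ at every point near $S$. Then there is an analytic arc $\xi$ with $\xi(0)\in S$ such that, for small $r>0$, $\xi(r)\notin S$ and (2) has a solution $d(r)$ at $\xi(r)$ with $\|d(r)\|=O(r)$.*

**Proof** Write (1) as $G(x)\le0$, where $G$ is an affine function of $F$. Then (2) reads $G(x)+G'(x)d\le0$. Put $g:=\max_iG_i$. Take a compact neighborhood $N$ of $S$ on which the hypothesis holds. Choose $z^0\in(\operatorname{int}N)\setminus S$ with $g(z^0)<\min_{\partial N}g$.

Let $L(x)$ be the set of solutions of (2) with $\|d\|\le\Delta$. On $N$ this multifunction is upper semicontinuous, with nonempty compact convex values. A differential inclusion with such a right-hand side has local solutions [2, Section 2.1]. Let $z$ solve $\dot z\in L(z)$ with $z(0)=z^0$.

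Each function $\exp(\tau)G_i(z(\tau))$ is nonincreasing. Hence $g(z(\tau))\le\exp(-\tau)g(z^0)$, so $z$ stays in $\operatorname{int}N$ and extends to $[0,\infty)$. Let $T\in(0,\infty]$ be the first time at which $z$ meets $S$. Let $\bar x\in S$ be a cluster point of $z(\tau)$ as $\tau\uparrow T$.

By the same monotonicity, the sign of each $G_i(z(\tau))$ is eventually constant as $\tau\uparrow T$. This defines index sets $I_+\ne\emptyset$, $I_0$ and $I_-$. For $i\in I_+$ and $j\in I_-$, the positive ratio $R_{ij}:=-G_i/G_j$ is eventually nonincreasing along $z$. Call its limit $\bar R_{ij}$. Then $(\bar x,\bar R)$ lies in the closure of the semialgebraic set
$$Z:=\{(x,R(x))\mid G(x)\text{ has the above signs and }R(x)\ge\bar R\}.$$

The curve selection lemma [3, Proposition 8.1.13] provides an analytic arc that equals $(\bar x,\bar R)$ at $r=0$ and lies in $Z$ for $r>0$. Let $\xi$ be its first component. For $i\in I_+\cup I_-$, put $\ell_i:=(\log|G_i\circ\xi|)'$.

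The analytic function $R_{ij}\circ\xi-\bar R_{ij}$ is nonnegative for $r>0$ and vanishes at $0$, so it is nondecreasing for small $r>0$. Thus $\ell_i\ge\ell_j$ for $i\in I_+$ and $j\in I_-$. For $i\in I_+$, the function $G_i\circ\xi$ is analytic, positive for $r>0$, and zero at $0$. Therefore $\lambda:=\min_{i\in I_+}\ell_i\ge1/(2r)$ for small $r$.

Set $d(r):=-\xi'(r)/\lambda(r)$, which is $O(r)$. At $\xi(r)$ we have
$$G_i+G_i'd=G_i\,(1-\ell_i/\lambda)\le0\qquad(i\in I_+\cup I_-).$$
For $i\in I_0$ the left side is zero. □

## 4 The Lower Bound

We return to the example. A direction that turns sufficiently fast spans a line that misses the disc, and this limits the progress of any step.

**Lemma 4.1** *Let $x\notin\mathbb B$. Suppose that the coordinates of $d$ satisfy $s>0$ and $q:=\omega/s>\sqrt\epsilon$. Then, for every $t\in\mathbb R$, $u(x+td)>0$ and*
$$\frac1{u(x+td)}\le\frac1{u(x)}+\frac1{q^2-\epsilon}.$$

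**Proof** By (7), the squared distance from the origin to the line $x+\mathbb Rd$ is $|x|^2q^2/(q^2+\epsilon^2)$. Since $u\ge\epsilon$,
$$u(x+td)\ge\frac{uq^2-\epsilon^2}{q^2+\epsilon^2}>0.$$
Using $u=\epsilon|x|^2$ and $1+u=|x|^2$, we obtain
$$\frac{q^2+\epsilon^2}{uq^2-\epsilon^2}-\frac1u=\frac1{|x|^2q^2-\epsilon}\le\frac1{q^2-\epsilon}.\qquad□$$

For a sequence $x^{k+1}=x^k+t_kd^k$, write $u_k:=u(x^k)$ and $\epsilon_k:=u_k/|x^k|^2$. Let $(s_k,\omega_k)$ be the coordinates of $d^k$ at $x^k$, and put $q_k:=\omega_k/s_k$. The following lemma is proved in the Appendix.

**Lemma 4.2** *Let $\rho$ be a radius rule with $\int_0^1\rho(v)v^{-1}dv=\infty$, and let $\kappa>0$. Suppose that $u_k>0$, $t_k\ge0$, $s_k>0$ and $q_k\ge\kappa\rho(u_k)$ for all $k$. If $u_k\to0$, then the set of cluster points of $\{x^k\}$ is the unit circle.*

We can now prove the main result.

**Theorem 4.3** *In the example, let $x^0\notin\mathbb B$ and $x^{k+1}=x^k+t_kd^k$, where $d^k$ is any solution of (2) at $x^k$ and $t_k$ is any real number.*

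*(i) For all $k$,*
$$\frac{f(x^k)}{21\alpha}\ \ge\ u_k\ \ge\ \frac{u_0}{1+13\,k\,u_0}.$$

*(ii) If all $t_k\ge0$, then $\{x^k\}$ does not converge to a solution of $\mathcal P$. If in addition $f(x^k)\to0$, its set of cluster points is the unit circle.*

**Proof** Suppose that $u_k>0$. By (10), $s_k>0$ and $q_k\ge(10+15\epsilon_k)/23$. Hence
$$q_k^2-\epsilon_k\ \ge\ \frac{225\epsilon_k^2-229\epsilon_k+100}{529}\ \ge\ \frac{100-229^2/900}{529}\ >\ \frac{41}{529}\ >\ \frac1{13}.$$
Lemma 4.1 gives $u_{k+1}>0$ and $1/u_{k+1}\le1/u_k+13$. Part (i) follows by induction and (6).

If $f(x^k)\to0$, then $u_k\to0$. For nonnegative steps, Lemma 4.2 then applies with $\rho\equiv1$ and $\kappa=10/23$. Convergence to a solution would imply $f(x^k)\to0$, so it is impossible. □

**Remarks:**

1. The theorem covers every method that moves along solutions of (2). This includes line–search sequential semidefinite programming with unrelaxed linearized constraints, as in [5], for any objective, Hessian approximation and merit function.

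2. A polyhedral example exists if $F$ need only be finitely smooth. Let $N\ge3$ and $C=\mathbb R^5_-$. Put $F_0:=u$, and for $i=1,\dots,4$ put
$$F_i:=u^N\exp\big(4N\cos(\theta+\log u+i\pi/2)\big)\ \text{ if }u>0,\qquad F_i:=0\ \text{ if }u\le0.$$
This map is of class $C^{N-1}$. Outside $\mathbb B$, (2) says that $s\ge\frac12$ and
$$1-2Ns-4N(\omega-2s)\sin(\theta+\log u+i\pi/2)\le0\qquad(i=1,\dots,4).$$
The choice $(s,\omega)=(1,2)$ satisfies these inequalities strictly. Every solution has $|\omega-2s|<s/\sqrt2$, so $q>5/4$. The bound on $u_k$ in (i), and all of (ii), follow as before.

## 5 The Choice of Radius

A finite radius may exclude all solutions of (2), so Theorem 4.3 does not settle that case. We now determine the exact effect of any radius rule. Define the decreasing function
$$\Phi(\tau):=\int_\tau^1\frac{\rho(v)^2}{v^2}\,dv\qquad(\tau>0).$$

We begin with the upper bound, which concerns a general problem $\mathcal P$. Its proof adapts the standard argument for the Frank–Wolfe method [7]. See [10] for the relation between that method and Gauss–Newton.

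**Theorem 5.1** *Let $h$ be finite and convex, let $F'$ be locally Lipschitz, and let $S:=\arg\min f\ne\emptyset$. Suppose that, for some $b,\sigma>0$, the set $L:=\{x\mid f(x)\le f_{min}+b\}$ is compact and*
$$f(x)\ge f_{min}+\sigma\operatorname{dist}(x\mid S)\qquad\text{for }x\in L.$$
*Then there are $\bar e,\kappa>0$ such that Algorithm GN, started with $e_0\le\bar e$, either terminates in $S$ or satisfies, for all $k$,*
$$\Phi(e_k)\ge\Phi(e_0)+\kappa k,\qquad \sum_{j<k}\|x^{j+1}-x^j\|\le\frac2c\int_{e_k}^{e_0}\frac{\rho(v)}v\,dv. \tag{11}$$
*In particular, the iterates converge to a point of $S$ if $\int_0^1\rho(v)v^{-1}dv<\infty$.*

**Proof** Both $h$ and $F'$ are Lipschitz on bounded sets. Hence there is an $M>0$ with
$$|f(x+d)-h(F(x)+F'(x)d)|\le M\|d\|^2\qquad(x\in L,\ \|d\|\le\sup\rho). \tag{12}$$
Choose $\bar e\le b$ so that, for $0<v\le\bar e$,
$$v/\sigma\le\rho(v),\qquad Mv/\sigma^2\le\tfrac12,\qquad v\le2M\rho(v)^2.$$

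Suppose that $0<e_k\le\bar e$. The step from $x^k$ to a nearest point of $S$ has norm at most $e_k/\sigma\le\Delta_k$. By (12), its model value is at most $f_{min}+e_k/2$. Thus $\delta_k\ge e_k/2$, and $d^k\neq0$.

Convexity of $h$ and (12) give
$$f(x^k+td^k)\le f(x^k)-t\delta_k+Mt^2\Delta_k^2\qquad(0\le t\le1).$$
So (3) holds for such $t$ whenever $t\le(1-c)e_k/(2M\Delta_k^2)$. This threshold is below $1$. Therefore
$$t_k\ge\frac{\gamma(1-c)e_k}{2M\rho(e_k)^2},\qquad e_k-e_{k+1}\ge\frac c2\,t_ke_k. \tag{13}$$

Since $\rho(v)/v$ is decreasing, (13) yields
$$\int_{e_{k+1}}^{e_k}\frac{\rho(v)^2}{v^2}\,dv\ge\frac{c\gamma(1-c)}{4M}=:\kappa$$
and
$$\int_{e_{k+1}}^{e_k}\frac{\rho(v)}v\,dv\ge\frac c2\,t_k\rho(e_k)\ge\frac c2\|x^{k+1}-x^k\|.$$
Summation gives (11). The first inequality in (11) forces $e_k\to0$, and the second then gives the last assertion. □

For the lower bound, we show that truncated directions in the example still turn counterclockwise.

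**Lemma 5.2** *In the example there are $\bar u,K,\kappa_0>0$ with the following property. If $0<u(x)\le\bar u$ and $Ku(x)\le\Delta\le+\infty$, then every $d\in D_\Delta(x)$ has coordinates with*
$$s>0,\qquad\omega\ge\kappa_0\min\{\Delta,1\}\,s.$$

**Proof** Take $\bar u\le1$, and write $m(d):=h(F(x)+F'(x)d)$. If $m(d)=0$, then (10) applies. Suppose that $m(d)>0$. Since $m$ is convex and $m(d_*(x))=0$, we have $\|d\|=\Delta<\|d_*(x)\|$. In particular, $|\omega|\le K_1$. Here and below, the constants $K_i$ depend only on $h$ and $\|\cdot\|$.

Let $d^\circ:=-\epsilon x$, which has coordinates $(1,0)$. If $K$ is large, then $\|d^\circ\|\le\Delta$. By (8),
$$F(x)+F'(x)d^\circ=u\begin{pmatrix}-21&u^2p^T\\u^2p&u^4W\end{pmatrix},$$
where $p\in\mathbb R^2$ and the $2\times2$ matrix $W$ are bounded for $0<u\le1$. Completing the square in the first variable shows that the largest eigenvalue is at most $K_2u^5$.

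The function $h$ is Lipschitz on bounded sets and vanishes on $C$. Hence $m(d)\le m(d^\circ)\le K_3u^5$. By weak sharpness of $h$,
$$F(x)+F'(x)d\preceq K_4u^5I. \tag{14}$$

The leading entry of (14) gives $21(1-2s)\le K_4u^4$. Thus $s>0$ if $\bar u$ is small. Next evaluate (14) on the vector $E^{-1}\bar w$, whose squared length is at most $54u^{-4}$. By (8) and (9),
$$10\,[\,25+(10+15\epsilon)s-23\omega\,]\le54K_4.$$
Hence $s\le K_5$, and we may take $K_5\ge s_*$.

Enlarge $K$ so that $\|\epsilon s'x\|\le Ku/2$ whenever $0\le s'\le K_5$ and $0<u\le1$. Then (7) and $\|d\|=\Delta$ give $\|\omega Jx\|\ge\Delta/2$.

Suppose that $\omega<0$. The open segment from $d$ to $d_*(x)$ then contains a point $d'$ with coordinates $(s',0)$, where $0<s'\le K_5$. This point has $\|d'\|\le\Delta/2$, and $m(d')<m(d)$ by convexity. That contradicts $d\in D_\Delta(x)$. Therefore
$$\omega\ge\frac{\Delta}{2\|Jx\|}\ge\frac{\Delta s}{2K_5\|Jx\|},$$
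and $\|Jx\|$ is bounded for $u\le1$. □

**Theorem 5.3** *For the example and any radius rule $\rho$, there is an $\bar e>0$ with the following property. Let $x^0\notin\mathbb B$ and $x^{k+1}=x^k+t_kd^k$, where $t_k\in\mathbb R$, $d^k\in D_{\Delta_k}(x^k)$ and $\rho(e_k)\le\Delta_k\le+\infty$. Suppose that $e_k\le\bar e$ for all $k$.*

*(i) Every $e_k$ is positive, and $\limsup_k\Phi(e_k)/k<\infty$.*

*(ii) If $\int_0^1\rho(v)v^{-1}dv=\infty$, all $t_k\ge0$, and $e_k\to0$, then the set of cluster points of $\{x^k\}$ is the unit circle.*

**Proof** Put $a:=\min\{1,21\alpha\}$, and suppose that $u_k>0$. By (6), $au_k\le e_k\le\bar e$. Definition 2.1 gives
$$\Delta_k\ge\rho(au_k)\ge\sqrt a\,\rho(u_k).$$
For small $\bar e$, Lemma 5.2 therefore applies at $x^k$. Since $\rho$ is bounded, it yields $s_k>0$ and $q_k\ge\kappa\rho(u_k)$, with a fixed $\kappa>0$.

As $\epsilon_k\le u_k$ and $\rho(v)^2/v\to\infty$, we may reduce $\bar e$ so that $q_k^2-\epsilon_k\ge\kappa^2\rho(u_k)^2/2$. By Lemma 4.1, $u_{k+1}>0$ and
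$$\rho(u_k)^2\Big(\frac1{u_{k+1}}-\frac1{u_k}\Big)\le\frac2{\kappa^2}.$$
If $u_{k+1}\le u_k$, the left side is at least $\Phi(u_{k+1})-\Phi(u_k)$, because $\rho$ is nondecreasing. If $u_{k+1}>u_k$, that difference is negative. By induction, every $u_k$ is positive and $\Phi(u_k)\le\Phi(u_0)+2k/\kappa^2$.

A change of variable now gives
$$\Phi(e_k)\le\Phi(au_k)\le\Phi(a)+\Phi(u_k)/a,$$
which proves (i). Part (ii) follows from Lemma 4.2. □

The condition $e_k\le\bar e$ holds for every method that starts near the disc and keeps $f(x^k)\le f(x^0)$. The two theorems together give the exact behavior of the backtracking method.

**Corollary 5.4** *Apply Algorithm GN to the example, with any $\eta$, $c$ and $\gamma$.*

*(i) Let $\rho$ be any radius rule, and let $x^0\notin\mathbb B$ be sufficiently near $\mathbb B$. Then $\Phi(e_k)\asymp k$. The iterates converge if and only if*
$$\int_0^1\frac{\rho(v)}v\,dv<\infty. \tag{15}$$

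*(ii) Let $\Delta_k\equiv+\infty$, and let $x^0\notin\mathbb B$ be arbitrary. Then $e_k\asymp1/k$, and the set of cluster points is the unit circle.*

**Proof** Part (i) combines Theorems 5.1 and 5.3.

In (ii), the iterates stay in a compact level set. We have $\delta_k=e_k$ and $\|d^k\|\le\eta\|d_*(x^k)\|$, so the directions are bounded. The argument for (13) gives $t_k\ge\min\{1,\kappa e_k\}$ for some $\kappa>0$, and $e_{k+1}\le(1-ct_k)e_k$. Hence
$$\frac1{e_{k+1}}-\frac1{e_k}\ge c\min\{1/e_0,\kappa\},$$
so $e_k=O(1/k)$. Theorem 4.3 gives the rest. □

Thus the rate in Theorem 5.1 is exact, and (15) is necessary and sufficient for convergence of the iterates on all problems covered by that theorem. Three cases illustrate this.

- For a fixed radius, as in [4], the exact rate is $1/k$ and the iterates need not converge.
- For $\rho(v)=1/\log(9+1/v)$, the radius tends to zero and the iterates still need not converge.
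- For $\rho(v)=\min\{1,v^p\}$ with $0<p<\frac12$, the iterates converge and the exact rate is $k^{-1/(1-2p)}$.

In each case, no choice of step sizes that keeps the iterates near the disc improves the order of the rate in the example.

## A Appendix

**Proof of Lemma 4.2** By Definition 2.1, $q_k^2/u_k\to\infty$. Since $\epsilon_k\le u_k$, we have $\mu_k:=\epsilon_k/q_k\to0$, and $q_k^2-\epsilon_k\ge u_k$ for large $k$. Lemma 4.1 then gives
$$u_{k+1}\ge u_k/2\qquad\text{for large }k. \tag{16}$$

Put $a_k:=t_k\omega_k\ge0$. By (7),
$$x^{k+1}=[(1-a_k\mu_k)I+a_kJ]\,x^k.$$
Because $|x^k|\to1$, we have $(1-a_k\mu_k)^2+a_k^2\to1$. Hence $\{a_k\}$ is bounded, so $a_k\mu_k\to0$ and then $a_k\to0$. For large $k$, the polar angle therefore advances by
$$\varphi_k=\arctan\frac{a_k}{1-a_k\mu_k}\in[a_k/2,\ 2a_k].$$

Next, $u_{k+1}=u_k-2t_ks_ku_k+t_k^2|d^k|^2$, so $t_ks_k\ge(u_k-u_{k+1})/(2u_k)$. If $k$ is large and $u_{k+1}\le u_k$, then (16) and the monotonicity of $\rho$ give
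$$a_k=q_kt_ks_k\ \ge\ \kappa\rho(u_k)\,\frac{u_k-u_{k+1}}{2u_k}\ \ge\ \frac\kappa4\int_{u_{k+1}}^{u_k}\frac{\rho(v)}v\,dv.$$
The bound of $a_k$ by the last expression also holds when $u_{k+1}>u_k$, since the integral is then negative. The integrals telescope and $u_k\to0$. Hence $\sum a_k=\infty$, and so $\sum\varphi_k=\infty$.

The polar angle thus tends to $+\infty$ in increments that tend to zero, while $|x^k|\to1$. Every point of the unit circle is a cluster point, and there are no others. □
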